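# CONDITIONAL POLYLOGARITHMIC HARDNESS AND SUBLOGARITHMIC APPROXIMATION OF THE MIN-MAX ASYMMETRIC MULTIPLE TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Min-Max Asymmetric Multiple Traveling Salesman Problem, $k$ closed routes must together visit all $n$ nodes of a digraph whose costs satisfy the triangle inequality, and the largest route cost is minimized. The number $k$ is part of the input. Fixed approximation ratios are known for one route and for symmetric costs. We prove that the general problem has no polynomial-time fixed-ratio approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Unless NP has randomized quasipolynomial-time algorithms, it has no $(\log n)^{1/2-\varepsilon}$-approximation for any fixed $\varepsilon>0$. The proof embeds Set Cover in a system of lattice lines, where the square of an interpolating polynomial restricts every cheap closed route. We also show that any fixed-ratio algorithm for the Asymmetric Traveling Salesman Problem yields an $O(\log k/\log\log k)$-approximation. These results hold with and without prescribed depots.

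**Keywords:** Asymmetric Traveling Salesman Problem, Min-max cycle cover, Prize collection, Hardness of approximation, Polynomial method.

## 1. Introduction

The fixed-ratio algorithms for the Asymmetric Traveling Salesman Problem (ATSP) [22, 23] raised a general question. If a routing problem has a fixed approximation ratio for symmetric costs, does it keep one when symmetry is dropped?

K. Rizhenko, K. Neznakhina, and M. Khachay [20] answered positively for the penalty form of the prize-collecting problem of E. Balas [4]. They ended their paper by anticipating fixed ratios for further asymmetric routing problems.

We show that, under standard complexity assumptions, this program stops at one of the oldest problems with several vehicles. A fleet of $k$ salespersons must visit all cities, everyone returns to his or her own starting point, and the last one should return as early as possible.

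### 1.1. Related work

Three lines of research are relevant.

The first concerns symmetric min-max routing. G. Frederickson, M. Hecht, and C. Kim [13] obtained a fixed ratio for a common depot by cutting one tour into pieces. The tree-cover algorithms of G. Even et al. [10] give fixed ratios both for prescribed depots and for free starting points; see also [2]. In a symmetric metric, a piece of a tour can be closed by walking back along it. For asymmetric costs, this step fails.

The second extends ATSP algorithms to other problems. For the ATSP itself, the ratio is now below 15 [24], and a further improvement is reported in [16]. Fixed ratios are known for penalties [20] and for several other problems reducible to the ATSP [18]. J. Zhao and M. Xiao [25] obtained them for orienteering and for the prize quota, which [20] had left out. M. Christalla and V. Traub [5] obtained one for several depots when the *total* cost is minimized. For the min-max objective with prescribed depots, greedy use of [25] gives the ratio $O(\log n)$. We know of no earlier $o(\log n)$ ratio for unrestricted $k$.

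The third concerns lower bounds. Asymmetry makes the $k$-center problem $\Omega(\log^* n)$-hard to approximate under a standard assumption [6]. Closer to our subject, Z. Friggstad [14] showed that even feasibility is NP-hard when each salesperson has a prescribed source and a different prescribed destination. Closed routes are always feasible in a complete digraph, and enlarging their budget allows repeated passes through the network. We know of no published superconstant lower bound for their min-max problem.

### 1.2. Our contribution

Our main result, Theorem 5, rules out every fixed ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It rules out the ratio $(\log n)^{1/2-\varepsilon}$ unless NP has randomized quasipolynomial-time algorithms. Theorem 6 gives a deterministic $O(\log k/\log\log k)$-approximation. We do not close the gap between these bounds.

The lower bound comes from a trade-off whose two ends we can match. Suppose that $k$ routes of cost at most $\lambda$ suffice. Allow an algorithm to use $ak$ routes of total cost $ak\lambda$, each costing at most $b\lambda$.

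- For fixed $b$, the factor $a$ cannot be $o(\log n)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The factor $a=O(\log n)$ is achievable once $b$ exceeds an absolute constant.
- Under the quasipolynomial-time assumption, $a=O(\log^\mu n)$ and $b=O(\log^\nu n)$ cannot be achieved together for any constants $\mu,\nu\ge0$ with $\mu+\nu<1$. The pair $a=O(1)$, $b=O(\log n)$ is achievable.

There is also a consequence for prize collection. A single salesperson can efficiently recover the whole optimal prize if the budget is multiplied by a suitable constant [25]. For a fleet with prescribed depots and a large constant multiplier $C$, the best guaranteed bound on the lost fraction is $2^{-\Theta(C)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Several ingredients have a history. Layered graphs made of lattice lines with directions in convex position occur in the work of W. Hesse [17]. Restricting unintended paths and then taking a union bound over solutions is familiar from hardness proofs in network design and routing [1, 7]. Squared polynomials prove the neighborliness of cyclic polytopes [15], and interpolation followed by a count of zeros is the polynomial method as in [9]. The new step is to combine these ideas to control a route that makes $b$ passes, at a cost of only $b^{1+o(1)}$ in the exponent of the instance size. Our algorithm combines ball growing [3], tour splitting [13], and matching to depots [10].

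Section 2 defines the problem, and Section 3 lists the known results that we use. Section 4 describes the reduction and the algorithm, which are analyzed in Section 5. Section 6 contains open questions.

## 2. Problem statement

Let $G=(V,A)$ be a complete digraph on $n$ nodes. Its costs are non-negative rationals with $c(v,v)=0$ and

$$c(u,v)+c(v,w)\ge c(u,w)\qquad(u,v,w\in V). \tag{2.1}$$

A *route* is a closed walk. A single node is a route of cost zero, and different routes may share nodes.

In the Min-Max Asymmetric Multiple Traveling Salesman Problem (MM-ATSP), the input also contains an integer $k\le n$. We seek at most $k$ routes that visit all of $V$ and minimize the largest route cost. In the *rooted* version, the input specifies depots $o_1,\dots,o_k\in V$, not necessarily distinct, and the $j$-th route must visit $o_j$. We write $\mathrm{OPT}$ for the optimum value of the version under discussion.

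Fix $\lambda>0$ and $a,b\ge1$. An *$(a,b)$-family* is a collection of routes such that

(i) there are at most $ak$ routes, and their total cost is at most $ak\lambda$;

(ii) each route costs at most $b\lambda$.

Its routes need not visit depots. If they visit every node, we call the family an *$(a,b)$-cover*. An *$(a,b)$-algorithm* receives an instance and a number $\lambda\ge\mathrm{OPT}$, and returns an $(a,b)$-cover. Here $a$ and $b$ may depend on $n$. In particular, a $C$-approximation algorithm for either version is a $(C,C)$-algorithm.

## 3. Preliminaries

We denote the round-trip cost by $\rho(u,v)=c(u,v)+c(v,u)$. This function is symmetric and satisfies the triangle inequality. Our upper bounds use two algorithms as black boxes.

**Theorem 1** [22, 23, 24]. *For some constant $\alpha\ge1$, the ATSP has a deterministic polynomial-time $\alpha$-approximation algorithm. One may take $\alpha=15$.*

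**Theorem 2** [25, Theorem 4]. *There are a constant $\beta\ge1$ and a deterministic polynomial-time algorithm with the following property. Given non-negative node prizes, a node $o$, and a budget $\lambda$, it finds a route through $o$ of cost at most $\beta\lambda$ whose prize is at least that of every route through $o$ of cost at most $\lambda$.*

An instance of Set Cover consists of a non-empty set $U$, subsets $S_1,\dots,S_m$ whose union is $U$, and an integer $1\le\kappa\le m$. Put $N=|U|+m$. We call the instance *positive* if some $\kappa$ of the sets cover $U$.

**Theorem 3.** *It is NP-hard to distinguish positive instances from instances of each of the following kinds.*

(i) [19, 8] *Every cover has more than $\gamma\kappa\ln N$ sets, where $\gamma>0$ is a suitable absolute constant.*

(ii) [12, building on 11] *For every integer $1\le x\le C_0\kappa$, any $x$ sets leave at least a fraction $(1-1/\kappa)^x-\varepsilon$ of $U$ uncovered. Here $C_0\ge1$ and $\varepsilon>0$ are arbitrary constants.*

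We also need two standard facts. By the Schwartz–Zippel lemma [21], a nonzero real polynomial of total degree $d$ vanishes on at most a fraction $d/q$ of the grid $\{0,\dots,q-1\}^r$. By the Chernoff bound, a sum $X$ of independent indicators satisfies

$$\Pr[X<\mathbb E X/2]\le\exp(-\mathbb E X/8). \tag{3.1}$$

## 4. Reduction and approximation algorithm

The reduction represents each set $S_j$ by many directed cycles, called lines. At each meeting point, one line of every type $j$ is present, and a client carrying a random element of $U$ can be served from the lines whose sets contain that element.

The difficulty is that a route can change lines at a client. Unrestricted changes would reduce the covering problem to a flow problem. We therefore give the lines geometric directions, chosen so that most changes prevent a cheap return to the starting point.

Fix an integer $b\ge1$ and put

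$$r=\Big\lceil\sqrt{\log_2(b+1)}\Big\rceil,\qquad t=2^r,\qquad D=(2t)^r,\qquad q=32rtN^3,$$

$$H=q^{2rt},\qquad \ell=(Dq)^2,\qquad M=2DH\ell.$$

Notice that $D\ge t^r\ge b+1$. Define

$$Z=\{0,\dots,q-1\}^r,\qquad P=\{0,\dots,M-1\}^D,\qquad Y=\{H\ell,\dots,M-1\}^D,$$

and let $g=|Z|\,|P|$. Since $(1-1/(2D))^D\ge1/2$, we have

$$g/2\le|Y|\,|Z|\le g. \tag{4.1}$$

The elements of $Z$ are *directions*. We write $\oplus$ and $\ominus$ for their coordinatewise sum and difference modulo $q$.

Let $\varphi(z)\in\mathbb Z^D$ list the values at $z$ of all monomials having degree less than $2t$ in each of the $r$ variables. These values are computed over the integers and lie between $0$ and $H$.

A *line* is a triple $L=(j,z,p)\in\{1,\dots,m\}\times Z\times P$, with *type* $j$, direction $z$, and *origin* $p$. Its position after $i$ steps is $p+i\varphi(z)$.

---

**Reduction $\mathcal R_b$**

**Input:** an instance of Set Cover

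**Output:** an instance of the rooted MM-ATSP

1. Choose independent uniform shifts $s_{i,j}\in Z$ for $1\le i\le\ell$ and $1\le j\le m$. Define the *signature* of $L=(j,z,p)$ at step $i$ by
$$\sigma_i(L)=\big(p+(i-1)\varphi(z),\ z\oplus s_{i,j}\big).$$
2. Create a *depot* $o(z,p)$ for every $(z,p)\in Z\times P$.
3. For each line $L=(j,z,p)$, create auxiliary nodes $(L,0),\dots,(L,\ell)$ and the directed cycle
$$o(z,p)\to(L,0)\to(L,1)\to\dots\to(L,\ell)\to o(z,p).$$
Its last arc, the *return arc*, has length $1$. Its other arcs have length $0$.
4. Create a *client* $v=(i,y,w)$ for all $1\le i\le\ell$, $y\in Y$, and $w\in Z$. Give it a uniform element $e(v)\in U$, independently of all other choices.
5. For every client $v=(i,y,w)$ and every line $L$ of type $j$ with $\sigma_i(L)=(y,w)$ and $e(v)\in S_j$, add the arcs $(L,i-1)\to v\to(L,i)$ of length $0$.
6. Let $V$ consist of the depots and the clients. Put $c(u,v)=\min\{\operatorname{dist}(u,v),\,b+1\}$, where the distance is taken in the constructed network. Place $\kappa$ salespersons at each depot, so that $k=\kappa g$.

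---

Truncated distances satisfy (2.1). A type and a signature at step $i$ determine at most one line, because $\sigma_i(j,z,p)=(y,w)$ means

$$z=w\ominus s_{i,j},\qquad p=y-(i-1)\varphi(z). \tag{4.2}$$

If $y\in Y$, this origin belongs to $P$, so the line exists.

We turn to the approximation algorithm. It grows balls in the round-trip metric and measures each ball by the cost of an ATSP tour. For an integer $\theta\ge2$, put

$$R=1+\lceil\log_\theta(2\alpha k)\rceil,\qquad \Lambda=2\alpha\theta+R.$$

The nodes of a tour of cost $C$ can be covered by at most $\max\{1,\lceil C/(\Lambda\lambda)\rceil\}$ disjoint subpaths, each of cost at most $\Lambda\lambda$. To obtain them, group the nodes by their distance along the tour from its start. We call this operation *splitting*.

---

**Algorithm $\mathcal A_\theta$**

**Input:** an instance of the MM-ATSP and a number $\lambda>0$

**Parameters:** an $\alpha$-approximation algorithm $\mathcal A_0$ for the ATSP, an integer $\theta\ge2$

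**Output:** a feasible solution, provided that $\lambda\ge\mathrm{OPT}$

1. Let $\Gamma$ be the undirected graph on $V$ joining $u$ and $v$ when $\rho(u,v)\le\lambda$. Put $X=V$.
2. While $X\ne\varnothing$:
   - Choose $v\in X$, and let $W_i$ be the set of nodes within $i$ edges of $v$ in $\Gamma[X]$.
   - Let $T_i$ be the tour of $W_i$ found by $\mathcal A_0$, and put $h_i=\lambda+c(T_i)$.
   - Find the least $i\ge0$ with $h_{i+1}\le\theta h_i$.
   - Record $T_{i+1}$ with *center* $v$, and remove $W_{i+1}$ from $X$.
3. In the unrooted version, output each recorded tour of cost at most $\Lambda\lambda$. Split every other recorded tour, close each resulting path by one arc, and output these routes.
4. In the rooted version, split all recorded tours. Match the paths to distinct salespersons, allowing a path with center $v$ to be assigned to $j$ only if $\rho(v,o_j)\le R\lambda$. Each matched salesperson travels to the path, follows it, and returns. The others stay at their depots.

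---

## 5. Theoretical guarantees

We analyze the reduction first. Its geometric basis is that any $b$ of the vectors $\varphi(z)$ lie on a supporting hyperplane that contains few of the others.

**Lemma 1.** *For every $B\subseteq Z$ with $1\le|B|\le b$, there is a linear function $f_B\colon\mathbb R^D\to\mathbb R$ such that $f_B(\varphi(z))\ge0$ for all $z\in Z$, and the set*

$$Z_B=\{z\in Z\colon f_B(\varphi(z))=0\}$$

*contains $B$ and has at most $|Z|/(32N^3)$ elements.*

P r o o f. Real polynomials of degree less than $t$ in each of $r$ variables form a space of dimension $t^r>b$. Hence, some nonzero polynomial $F$ in this space vanishes on $B$.

Its square has degree less than $2t$ in each variable. Therefore, $F(z)^2=f_B(\varphi(z))$ for a linear function $f_B$, and $Z_B$ is the zero set of $F$ in $Z$. The total degree of $F$ is less than $rt$, so the Schwartz–Zippel lemma gives $|Z_B|/|Z|\le rt/q=1/(32N^3)$. □

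Fix one function $f_B$ for every $B$, independently of the random choices. The reduction does not have to compute these functions.

A *trajectory* is a sequence of lines $L_i=(j_i,z_i,p_i)$, $0\le i\le\ell$, such that

$$\sigma_i(L_{i-1})=\sigma_i(L_i)\qquad(1\le i\le\ell). \tag{5.1}$$

Call it *tame* if $z_1,\dots,z_\ell\in Z_B$ for some $B$ with $1\le|B|\le b$. The collection of tame trajectories depends on the shifts, but not on the elements $e(v)$.

A *pass* is a walk in the network from one depot visit to the next. It visits auxiliary nodes $(L_0,0),\dots,(L_\ell,\ell)$, with at most one client between consecutive ones, and ends with a return arc. By Steps 3 and 5 of the reduction, $(L_0,\dots,L_\ell)$ is a trajectory.

**Lemma 2.** *Every closed walk in the network that has at least one arc and length $d\le b$ consists of exactly $d$ passes. All their trajectories are tame.*

P r o o f. The arcs of length zero form an acyclic graph, and the arcs entering depots are precisely the return arcs. Thus $d\ge1$, and the walk splits into $d$ passes.

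Consider one pass. The first component of (5.1) gives

$$p_{i-1}+(i-1)\varphi(z_{i-1})=p_i+(i-1)\varphi(z_i).$$

Consequently, the position $p_i+i\varphi(z_i)$ increases by $\varphi(z_i)$ at step $i$. Summing over the steps, we obtain

$$\sum_{i=1}^{\ell}\varphi(z_i)=\ell\varphi(z_\ell)+p_\ell-p_0.$$

The pass ends at $o(z_\ell,p_\ell)$, so its last origin is the first origin of the next pass. The origins therefore cancel around the closed walk:

$$\sum_{\text{passes}}\ \sum_{i=1}^{\ell}\varphi(z_i)=\ell\sum_{\text{passes}}\varphi(z_\ell). \tag{5.2}$$

Let $B$ be the set of final directions of the $d$ passes, and apply $f_B$ to (5.2). The right-hand side becomes zero, while every term on the left is non-negative. Hence, all directions on the left belong to $Z_B$. □

**Lemma 3.** *With probability at least $9/10$ over the shifts, the number $\tau$ of tame trajectories satisfies*

$$\ln(\tau+1)\le\frac{\ell}{16N^2}. \tag{5.3}$$

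P r o o f. By (4.2), a trajectory is determined by $L_0$ and the types $j_1,\dots,j_\ell$. Fix these data and a set $B$. The directions must obey

$$z_i=z_{i-1}\oplus s_{i,j_{i-1}}\ominus s_{i,j_i}.$$

If $j_i\ne j_{i-1}$, then $z_i$ is uniform on $Z$, conditionally on all shifts of earlier steps. Put $\delta=1/(32N^3)$. If the type changes $x$ times, Lemma 1 shows that all of $z_1,\dots,z_\ell$ lie in $Z_B$ with probability at most $\delta^x$.

Summing over the type sequences gives

$$\sum_{x=0}^{\ell}\binom{\ell}{x}(m-1)^x\delta^x=(1+(m-1)\delta)^\ell\le\exp\Big(\frac{\ell}{32N^2}\Big).$$

There are $mq^rM^D$ choices of $L_0$ and at most $q^{rb}$ choices of $B$. Thus,

$$\mathbb E\tau\le Nq^{r(b+1)}M^D\exp\Big(\frac{\ell}{32N^2}\Big).$$

By Markov's inequality, with probability at least $9/10$, the number $\tau+1$ is at most eleven times the right-hand side. Since $11N\le q$ and $b+1\le D$, in this event

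$$\ln(\tau+1)\le\frac{\ell}{32N^2}+(1+rD)\ln q+D\ln M.$$

The definition of $M$ gives $\ln M\le(2rt+3)\ln(Dq)$. Therefore,

$$(1+rD)\ln q+D\ln M\le7rtD\ln(Dq)=\frac{7Dq\ln(Dq)}{32N^3}\le\frac{\ell}{32N^2}. \tag{5.4}$$

The last inequality uses $Dq\ge256$, which implies $7\ln(Dq)\le Dq$. This proves (5.3). □

**Theorem 4.** *There is a function $\psi(b)=b\cdot2^{O(\sqrt{\log(b+1)})}$ such that Reduction $\mathcal R_b$ runs in time $N^{\psi(b)}$ and produces an instance with $N\le n\le N^{\psi(b)}$. For $\lambda=1$, the following statements hold.*

(i) *If the Set Cover instance is positive, then the rooted optimum is at most $1$, for every outcome of the random choices.*

(ii) *Let $a\ge1$ and $\eta>0$. Suppose that every collection of at most $4a\kappa$ sets leaves at least $\eta|U|$ elements uncovered. Then, with probability at least $4/5$, every $(a,b)$-family misses at least $\eta n/32$ nodes.*

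P r o o f. By (4.1), $\ell g/2\le n\le2\ell g$. In particular, $n\ge N$ and $n\ge k$. The network has $O(m\ell g)$ nodes and arcs, and the first inequality in (5.4) yields

$$\ln(m\ell g)=O\big(rtD\ln(Dq)\big).$$

Here $r\le\sqrt{\log_2(b+1)}+1$, $D=2^{r^2+r}\le(b+1)2^{3r}$, and $\ln(Dq)=O(r^2+\ln N)$. The bounds on size and running time follow.

(i) Let $J$ index a cover of $U$ by $\kappa$ sets. At each depot $o(z,p)$, assign the salespersons to the lines $(j,z,p)$, $j\in J$. Each salesperson follows the assigned line and visits all clients attached to it. This is possible because a line has at most one client at each step. The walk has length $1$, so omitting its auxiliary nodes gives a route of cost at most $1$.

For a client $v=(i,y,w)$, choose $j\in J$ with $e(v)\in S_j$. By (4.2), some line of type $j$ has signature $(y,w)$ at step $i$. Its salesperson visits $v$.

(ii) Leaving an element uncovered means leaving at least a fraction $1/N$ uncovered, so we may assume $\eta\ge1/N$. Since all $m$ sets together cover $U$, we have $4a\kappa<m\le N$. Hence,

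$$ak=a\kappa g\le Ng/4. \tag{5.5}$$

Fix shifts satisfying (5.3). From now on, only the elements $e(v)$ are random.

Consider a fixed set $\mathcal T$ of at most $ak$ tame trajectories. For a client $v=(i,y,w)$, let $J_{\mathcal T}(v)$ consist of the types $j_{i-1}$ of those trajectories in $\mathcal T$ that satisfy $\sigma_i(L_{i-1})=(y,w)$. Call $v$ *light* if $|J_{\mathcal T}(v)|\le4a\kappa$.

At each step, a trajectory contributes to at most one client. The numbers $|J_{\mathcal T}(v)|$ for the clients of that step therefore sum to at most $a\kappa g$, and at most $g/4$ of these clients fail to be light. By (4.1), there are at least $\ell g/4$ light clients in total.

Call a light client *lost for $\mathcal T$* if

$$e(v)\notin\bigcup_{j\in J_{\mathcal T}(v)}S_j.$$

These events are independent, and each has probability at least $\eta$. By (3.1), the probability that fewer than $\eta\ell g/8$ clients are lost is at most

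$$\exp(-\eta\ell g/32)\le\exp\Big(-\frac{\ell g}{32N}\Big).$$

By (5.3) and (5.5), the number of possible sets $\mathcal T$ is at most

$$(\tau+1)^{ak}\le\exp\Big(\frac{\ell g}{64N}\Big).$$

Since $\exp(-\ell g/(64N))<1/10$, a union bound shows that, with probability at least $9/10$, every such $\mathcal T$ has at least $\eta\ell g/8$ lost clients. Together with Lemma 3, this event has probability at least $4/5$. Assume that it occurs.

Take any $(a,b)$-family. No route in it uses an arc of cost $b+1$. Thus, each route with at least two distinct nodes expands into a closed walk of the same length in the network. By Lemma 2, these walks consist of at most $ak$ passes in total, all with tame trajectories. Let $\mathcal T$ be the set of these trajectories.

A pass can enter a client $v=(i,y,w)$ only from a line that has signature $(y,w)$ at step $i$ and whose set contains $e(v)$. Hence, none of these passes visits a client lost for $\mathcal T$.

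The one-node routes visit at most $ak\le Ng/4\le\eta\ell g/16$ further nodes, where we used $\ell\ge4N^2$. The family therefore misses at least

$$\frac{\eta\ell g}{8}-\frac{\eta\ell g}{16}=\frac{\eta\ell g}{16}\ge\frac{\eta n}{32}$$

nodes. □

We can now prove the main result.

**Theorem 5.** *The following statements hold for both versions of the MM-ATSP, and for deterministic or bounded-error randomized polynomial-time algorithms.*

(i) *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no $(o(\log n),b)$-algorithm for any constant $b$. In particular, there is no fixed-ratio approximation.*

(ii) *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}n})$, there is no $(O(\log^\mu n),O(\log^\nu n))$-algorithm for any constants $\mu,\nu\ge0$ with $\mu+\nu<1$. In particular, there is no $O((\log n)^{1/2-\varepsilon})$-approximation for any fixed $0<\varepsilon\le1/2$.*

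(iii) *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every fixed integer $C\ge1$ there is no algorithm that, given $\lambda\ge\mathrm{OPT}$, finds $k$ routes of cost at most $C\lambda$ each that miss fewer than $2^{-8C-6}n$ nodes.*

P r o o f. For (i) and (ii), take an instance from Theorem 3(i), with $N$ sufficiently large, and put $a=(\gamma/4)\ln N$. Apply $\mathcal R_b$, with $b$ specified below. Run the supposed algorithm with $\lambda=1$, stopping it at its time bound, and accept if its output is an $(a,b)$-cover.

For an instance of the kind in Theorem 3(i), Theorem 4(ii) with $\eta=1/N$ bounds the acceptance probability by $1/5$. For a positive instance, both the rooted and the unrooted optimum are at most $1$. It remains to choose $b$ so that the guarantees of the algorithm are at most $a$ and $b$.

In (i), round the given constant $b$ up to an integer. The reduction takes polynomial time, and $\log n=\Theta(\log N)$. A factor $o(\log n)$ is therefore eventually below $a$.

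In (ii), increase $\mu$ and $\nu$ slightly, if necessary, so that both are positive and still $\mu+\nu<1$. Take $b=\lceil(\ln N)^{\nu/\mu}\rceil$. The reduction takes quasipolynomial time, and

$$\ln n\le\psi(b)\ln N\le(\ln N)^{(\mu+\nu)/\mu+o(1)}.$$

Consequently,

$$(\ln n)^\mu\le(\ln N)^{\mu+\nu+o(1)}=o(a),\qquad(\ln n)^\nu\le(\ln N)^{(\nu/\mu)(\mu+\nu)+o(1)}=o(b).$$

The statement about approximation ratios is the case $\mu=\nu=1/2-\varepsilon$.

For (iii), use Theorem 3(ii) with $C_0=4C$ and $\varepsilon=2^{-8C-1}$. We may assume $\kappa\ge2$, so $(1-1/\kappa)^\kappa\ge1/4$. The hypothesis of Theorem 4(ii) then holds with $a=b=C$ and $\eta=2^{-8C-1}$. Any $k$ routes of cost at most $C$ form a $(C,C)$-family. With probability at least $4/5$, every such family misses at least $2^{-8C-6}n$ nodes, whereas positive instances give $\mathrm{OPT}\le1$. The supposed algorithm would distinguish the two cases. □

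The remaining two theorems give the upper bounds.

**Theorem 6.** *Let $\lambda>0$ and $\lambda\ge\mathrm{OPT}$. Algorithm $\mathcal A_\theta$ finds, in polynomial time, a feasible solution whose routes cost at most $(2\alpha\theta+4R)\lambda$ each. In the unrooted version, their total cost is at most $10\alpha\theta k\lambda$.*

*Consequently, both versions of the MM-ATSP have a deterministic polynomial-time approximation with ratio $O(\log k/\log\log k)$ as $k\to\infty$, and an $(O(1),O(\log(k+1)))$-algorithm.*

P r o o f. Fix optimal routes. Any two nodes on the same optimal route have round-trip cost at most $\lambda$, so they are adjacent in $\Gamma$.

Consider one iteration of Step 2, and let $K_i$ index the optimal routes that meet $W_i$. The graph $\Gamma[W_i]$ is connected. Hence, adding at most $|K_i|-1$ round trips along its edges joins these routes into a connected Eulerian multigraph. Shortcutting gives a tour of $W_i$ of cost at most $(2|K_i|-1)\lambda$. Therefore,

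$$h_i\le\lambda+\alpha(2|K_i|-1)\lambda\le2\alpha|K_i|\lambda. \tag{5.6}$$

Let $i$ be the stopping index and put $K=K_i$. Since $h_0=\lambda$, we have $\theta^i\lambda\le h_i\le2\alpha k\lambda$, and so $i+1\le R$. Thus, every node of the recorded tour has round-trip cost at most $R\lambda$ to its center. In the rooted version, the same holds for the depots of the routes indexed by $K$. By (5.6),

$$c(T_{i+1})\le\theta h_i\le2\alpha\theta|K|\lambda. \tag{5.7}$$

If an optimal route meets $W_i$, all its nodes still in $X$ belong to $W_{i+1}$ and are removed. The sets $K$ of different iterations are therefore disjoint. By (5.7), splitting a recorded tour gives at most $|K|$ paths. Hence, there are at most $k$ paths altogether, and the matching required in Step 4 exists.

A path can be closed through its center at an additional cost of at most $2R\lambda$. A round trip from the center to the assigned depot adds at most $R\lambda$. By (2.1), each output route costs at most $(\Lambda+3R)\lambda=(2\alpha\theta+4R)\lambda$.

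In the unrooted version, a tour of cost $C$ is split only if $C>\Lambda\lambda$. It then gives at most $2C/(\Lambda\lambda)$ paths, and closing them costs at most $4C$. Summing (5.7) bounds the total cost by $10\alpha\theta k\lambda$. There are $O(n^2)$ calls to $\mathcal A_0$, so the running time is polynomial.

With $\theta=2$, the unrooted algorithm is an $(O(1),O(\log(k+1)))$-algorithm. It also serves rooted instances, since ignoring the depot constraints cannot increase the optimum.

With $\theta=2+\lfloor\sqrt{\ln k}\rfloor$, we have $2\alpha\theta+4R=O(\log k/\log\log k)$. To choose $\lambda$, scale the costs to integers. The case $\mathrm{OPT}=0$ is solved by inspecting the classes of nodes at zero round-trip cost. Otherwise, try $\lambda=1,2,4,\dots$ until the algorithm returns a feasible solution satisfying the stated bound. This happens with $\lambda\le2\,\mathrm{OPT}$. □

The last statement is the usual greedy argument applied to Theorem 2. We include it to show the tightness of Theorem 5(i) and (iii).

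**Theorem 7.** *Let the nodes carry non-negative prizes, each collected at most once. Suppose that $k$ routes of cost at most $\lambda$ each, through their depots in the rooted version, collect a prize $\Pi$. For any integer $d\ge1$, one can find $dk$ routes of cost at most $\beta\lambda$ each that collect at least $(1-2^{-d})\Pi$, in time polynomial in $d$ and the input size. In the rooted version, they can be joined into $k$ routes through the depots, of cost at most $d\beta\lambda$ each.*

*In particular, there is a polynomial-time $(O(\log n),\beta)$-algorithm.*

P r o o f. Perform $d$ rounds. In each round, process the $k$ salespersons in turn and apply Theorem 2 to the prizes not yet collected. Start from the salesperson's depot, or, in the unrooted version, try all starting nodes and keep the best route.

Let $\Delta$ and $\Delta'$ equal $\Pi$ minus the prize collected before and after a round, respectively. The nodes of the reference routes that remain unvisited after the round carry a prize of at least $\Delta'$. Those on the $j$-th reference route were available when salesperson $j$ was processed. Thus, the round gains at least $\Delta'$, which means $\Delta-\Delta'\ge\Delta'$. After $d$ rounds, the deficit is at most $2^{-d}\Pi$.

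In the rooted version, concatenate the $d$ routes of each salesperson. For the last assertion, take unit prizes and $d=\lfloor\log_2n\rfloor+1$, which leaves no node unvisited. □

**Remark 1.** Zero costs are not essential to Theorem 5(i) and (ii). Add $1/n$ to the cost of every arc between distinct nodes. This preserves (2.1), and positive instances now have optimum at most $2$. An $(a/2,b/2)$-family for the new costs and $\lambda=2$ is an $(a,b)$-family for the old costs and $\lambda=1$.

**Remark 2.** The MM-ATSP is the special case, with unit prizes and quota $n$, of the min-max fleet version of Balas's quota problem. The lower bounds on the approximation ratio in Theorem 5 therefore apply to that problem under the same assumptions.

## 6. Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, fixed-ratio approximation of the ATSP does not extend to a fleet with the min-max objective, although it does extend to the total-cost objective [5]. If NP has no randomized quasipolynomial-time algorithms, the best polynomial-time ratio lies between $(\log n)^{1/2-\varepsilon}$, for every fixed $\varepsilon>0$, and $O(\log n/\log\log n)$.

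Two questions remain open. The first is whether the trade-off $\mu+\nu=1$, attained at its two ends by Theorems 6 and 7, can be attained in between. Its midpoint would determine the exponent of the best approximation ratio. The second is whether Reduction $\mathcal R_b$ can be derandomized without increasing its size.
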